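# Beyond a Single Swap: Order-Optimal Delay for User-Level Temporal Privacy of Long Time Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy in the temporal setting (TLDP) hides one exchange of two nearby values in a time series. A habit, however, moves many timestamps at once. We study user-level TLDP, which hides every reordering that moves each of the $T$ values by at most $k$ timestamps. We determine, up to absolute constants, the least mean delay at which every value can be released exactly once and unchanged. Our results assume $\epsilon\le1$, $0<\delta\le1/T$, and that $T$ exceeds a fixed power of $k\ln(1/\delta)/\epsilon$. Let $\Gamma=k\sqrt{T\ln(1/\delta)}/\epsilon$. For mechanisms that reorder without reading the values, the optimal delay is $\Theta(\Gamma)$. For general mechanisms on worst-case series over $d$ values, it is $\Theta(\Gamma^{2/3}\min\{d,\Gamma\}^{1/3})$, and dropping or altering 1% of the values does not improve this order. For i.i.d. series with distribution $p$, it is $\Theta(\sqrt{\Gamma d_p})$, where $\ln d_p$ is the Rényi entropy of order $3/5$. This last result assumes that no probability exceeds $1/2$ and that $T$ also exceeds a fixed power of $1/p_{\min}$. The mechanism attaining it does not know $p$ and is private on all inputs.**

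***Index Terms*—Differential privacy; time series; temporal perturbation; user-level privacy; lower bounds**

## I. Introduction

Some time series are useful only if their values are exact. For such data, Ye, Hu, Li, Meng, Zheng and Yan [1] proposed perturbing the order of the values and leaving the values intact. Their privacy notion, TLDP, requires that exchanging two values at most $k$ timestamps apart be hard to detect. Their Threshold mechanism, like the later StaSwitch mechanism [2], releases every value once with delay below $k$.

The purpose of temporal perturbation is to conceal when things happened. One exchange captures only a small part of this, as the following examples show.

Example I: (*Daily Routine*) A patient takes a drug either just before or just after breakfast, every day. The two possible records differ by one exchange per day, so a guarantee for one exchange weakens as the record grows.

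Example II: (*Timing Signature*) A device, or a person's rhythm of activity, advances some events slightly and postpones others. No event moves far, but the whole pattern may identify its source.

We therefore call two series neighbors if one is obtained from the other by moving *all* values simultaneously, each by at most $k$ timestamps. This is the temporal counterpart of user-level privacy. Obtaining it from TLDP by group privacy divides the budget by a factor of order $T$. Adding independent noise to each timestamp gives a delay of about $\sqrt T$. We ask what the best possible delay is.

Table I gives the answer. To our knowledge, no bounds were previously known for this problem. We make three contributions.

- We determine the optimal worst-case delay for every domain size. The lower bound also covers offline mechanisms that drop or alter up to 1% of the values. Lossless temporal perturbation is thus order-optimal even within this larger class.
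- We design the Forecast mechanism, whose delay on i.i.d. series grows as $T^{1/4}$, and prove it order-optimal for each source distribution with no probability above $1/2$. It rests on a private tracker for random walks that avoids the logarithmic loss of the sparse vector technique.
- We show that lossless mechanisms that ignore the values, such as Threshold and StaSwitch, need a delay growing as $T^{1/2}$ to be user-level private, even on random binary series.

**TABLE I. Optimal mean delay, under the assumptions of Section II-D**

| Mechanisms | Input | Optimal delay | Power of $T$ for a fixed domain |
|---|---|---|---|
| Value-oblivious | worst-case or i.i.d. | $\Theta(\Gamma)$ | $1/2$ |
| All | worst-case | $\Theta(\Gamma^{2/3}\min\{d,\Gamma\}^{1/3})$ | $1/3$ |
| All | i.i.d. | $\Theta(\sqrt{\Gamma d_p})$ | $1/4$ |

Section II defines the problem and states the results. Section III builds the tracker and a baseline mechanism. Section IV presents the Forecast mechanism, and Section V proves the lower bounds. Sections VI and VII discuss related work and conclude.

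## II. Preliminaries and Problem Definition

### A. Preliminary: Differential Privacy

Random variables $X$ and $X'$ are *$(\epsilon,\delta)$-indistinguishable* if
$$\Pr(X\in E)\le e^\epsilon\Pr(X'\in E)+\delta$$
for every event $E$, and the same holds with $X$ and $X'$ exchanged. We use the Laplace mechanism, post-processing, basic composition and group privacy [3]. Group privacy says that a chain of $g$ such relations gives parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.

We also use the following Chernoff bound. If independent variables in $[0,M]$ have total mean at most $\mu$, their sum exceeds $2\mu+Mt$ with probability at most $e^{-t}$.

### B. Problem Definition: User-Level TLDP

A time series is a sequence $S=(S_1,\dots,S_T)$ over a domain of $d\ge2$ values, possibly infinite. The length $T$ is public.

**Definition 2.1 (Reordering).** For an integer $k\ge1$, $S'$ is a *$k$-reordering* of $S$ if $S'_{\alpha(i)}=S_i$ for a permutation $\alpha$ with $|\alpha(i)-i|\le k$ for all $i$.

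**Definition 2.2 (User-Level TLDP).** A mechanism $\mathcal A$ is *user-level $(\epsilon,\delta)$-TLDP*, or simply *private*, if $\mathcal A(S)$ and $\mathcal A(S')$ are $(\epsilon,\delta)$-indistinguishable whenever $S'$ is a $k$-reordering of $S$.

Restricting $\alpha$ to one transposition gives the neighbor relation of [1]. As in that setting, the multiplicity of each value is the same in all neighbors and is not protected.

### C. Cost of a Released Series

A mechanism outputs a sequence $R$ with one value or one empty symbol per timestamp. The output may continue after time $T$.

An *alignment* is an injective partial map $\pi$ with $R_{\pi(i)}=S_i$. Inputs outside its domain are *missing*. Its *misalignment* is $\frac1T\sum_i|\pi(i)-i|$, with the sum taken over its domain.

A mechanism is *lossless* if it runs online and releases each $S_i$ once, at a time $\pi(i)\ge i$, and releases nothing else. Its missing and repetition costs in the sense of [1] are zero. We call its misalignment the *mean delay*. A lossless mechanism is *value-oblivious* if the law of $\pi$ does not depend on $S$.

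### D. Main Results

Write
$$L=\ln(1/\delta),\qquad \Gamma=\frac{k\sqrt{TL}}{\epsilon},\qquad \Lambda=\Gamma^{2/3}\min\{d,\Gamma\}^{1/3}.$$
For $q\ge1$, *Assumption A$(q)$* is
$$0<\epsilon\le1,\qquad 0<\delta\le 1/T,\qquad T\ge\max\{3,(2qkL/\epsilon)^{C_0}\},$$
where $C_0$ is a sufficiently large absolute constant. We use the last condition only to ensure that $T$ is large and that the fixed polynomials in $q,k,L,1/\epsilon$ that occur below are at most $T^{0.001}$. A(1) is assumed throughout. All constants, including those in $O$, $\Omega$, $\Theta$ and $\asymp$, are absolute.

**Theorem 2.3 (Worst-Case Series).** Assume A(1).

1. Some private lossless mechanism has mean delay $O(\Lambda)$ on every input and every run.
2. Let $\mathcal A$ be any private mechanism, not necessarily online or lossless. Suppose that on every input its output has an alignment with at most $T/100$ missing values in expectation and expected misalignment at most $D$. Then $D=\Omega(\Lambda)$.

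For a distribution $p$ on a finite domain, with smallest probability $p_{\min}>0$, put
$$H=\sum_a p_a^{3/5},\qquad d_p=H^{5/2}.$$
For the uniform distribution, $d_p=d$.

**Theorem 2.4 (Random Series).** Assume A$(1/p_{\min})$, and let $S$ be i.i.d. with distribution $p$.

1. Some private lossless mechanism, which does not know $p$, has expected mean delay $O(\sqrt{\Gamma d_p})$. It also has mean delay $O(\Lambda)$ on every input and every run.
2. If $\max_a p_a\le1/2$, every private lossless mechanism has expected mean delay $\Omega(\sqrt{\Gamma d_p})$.

**Theorem 2.5 (Value-Oblivious Mechanisms).** Assume A(1). Some private value-oblivious mechanism has mean delay $O(\Gamma)$, and every such mechanism has expected mean delay $\Omega(\Gamma)$, even for $d=2$.

In particular, no lossless mechanism with delay $O(k)$ is private on sufficiently long series.

## III. Baseline Approach

### A. Schedules and the Output Queue

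Let $r_{a,j}$ be the timestamp of the $j$-th copy of value $a$. In a $k$-reordering, at least $j$ copies of $a$ have appeared by time $r_{a,j}+k$. The same holds with the two series exchanged, so
$$|r_{a,j}-r'_{a,j}|\le k\quad\text{for all }a,j. \tag{1}$$

Our mechanisms give each copy a *due time* between its arrival and $T$. A copy is *held* from its arrival until it is due. It then joins a first-in-first-out queue, with ties broken at random. The queue emits one value per timestamp whenever it is nonempty. The released series is therefore a post-processing of the due times of each value's copies.

**Lemma 3.1.** If at most $Q$ copies are held at any time, the mean delay is at most $Q$.

*Proof.* At least $j$ copies are due by time $j+Q$. By induction, the $j$-th emission occurs by time $j+Q$. Sum over $j$. ∎

### B. A Private Tracker

*1) Perturbation Protocol:* The tracker reads a *segment* of timestamps $x_0,\dots,x_{B-1}$ and estimates each one as it arrives. Its parameters are a power of two $B$, a slope $\mu$, and an integer scale $u\ge T^{1/5}$. A segment may be cut short. All scales defined later are rounded up to integers.

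Choose $I$ with $C_1L\le2^I<2C_1L$, where $C_1$ is a large constant. Set
$$\Delta_i=u2^{-i},\qquad \sigma_i=u4^{-i},\qquad \tau_i=6u(1-2^{-i}),$$
so that $\tau_{i+1}=\tau_i+3\Delta_i$. Let $b_i=\max\{1,B/16^i\}$ for $1\le i<I$, and let $b_I=1$.

**Algorithm 1** Tracker for one segment

```
1: y ← x_0 + σ_0·G, with G standard normal      (level-0 measurement)
2: for j = 0, ..., B−1 do
3:     z_j ← x_j − μ·j
4:     for i = 1, ..., I such that b_i divides j do    (level-i check)
5:         draw a standard logistic ζ and a standard normal G
6:         if |y − z_j| + σ_i·ζ > τ_i then
7:             y ← z_j + σ_i·G                   (level-i measurement)
8:     output the estimate y + μ·j of x_j
```

The *transcript* records the outcome of each check and the value of each measurement. A level-$i$ measurement has *charge* $k^2/\sigma_i^2$. A check that does not fire has no charge. Higher levels are more precise and more expensive, but the lower levels usually correct the estimate before they are needed.

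Call a level-$i$ check *calm* if $|\zeta|\le2^i$ and $|G|\le2^i$. This fails with probability at most $4e^{-2^i}$. A calm check has two properties:

- afterwards, $|y-z_j|\le\tau_i+\Delta_i$;
- it does not fire if $|y-z_j|\le\tau_i-\Delta_i$.

**Lemma 3.2.** Suppose that trackers process at most $2T$ timestamps in total. For any inputs, with probability at least $1-\delta^3$, every estimate is within $6u$ of its timestamp.

*Proof.* Every step ends with a level-$I$ check. All these checks are calm except with probability $8Te^{-C_1L}\le\delta^3$, and $\tau_I+\Delta_I\le6u$. ∎

*2) Privacy Analysis:* Let $\rho=\epsilon^2/(128L)$.

**Lemma 3.3.** Run a sequence of segments, where the parameters, the choice of the next input coordinate and any stopping decisions are functions of the transcript so far. Consider two input vectors that differ by at most $k$ in each coordinate. Suppose that under each of them the total charge exceeds $\rho$ with probability at most $\delta^2$. Then the two transcripts are $(\epsilon/2,2\delta^2)$-indistinguishable.

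*Proof.* Put $s=8L/\epsilon$. Let Loss be the log-likelihood ratio of the transcript under the first input relative to the second. We show that, under the first input,
$$\mathbb E\exp(s\cdot\mathrm{Loss}-4s^2\cdot\mathrm{Charge})\le1. \tag{2}$$

Consider an operation at level $i$, and put $\eta=k/\sigma_i$. Since $u\ge T^{1/5}$, we have $s\eta\le1/4$. For a Gaussian measurement, the $s$-th moment of the likelihood ratio is at most $e^{s(s+1)\eta^2/2}\le e^{s^2\eta^2}$. A level-0 measurement therefore contributes a conditional factor of at most one to (2).

Suppose that a check fires with probability $f$ under the first input. Under the second input its log-odds are smaller by some $v$ with $|v|\le\eta$. Put $Z=1-f+fe^{-v}$. The likelihood ratio is $Ze^v$ if the check fires and $Z$ otherwise. The check and its possible measurement contribute at most
$$Z^s\big(1-f+fe^{sv-3s^2\eta^2}\big)\le\exp\Big(f\big[e^{sv-3s^2\eta^2}-1-t\big]\Big),\qquad t=s(1-e^{-v}).$$
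Here $t\ge sv-sv^2$ and $|t|\le\frac54s|v|\le\frac12$. Hence
$$\ln(1+t)\ge t-t^2\ge sv-3s^2\eta^2,$$
and the bracket is nonpositive. Multiplying the conditional bounds gives (2).

By Markov's inequality,
$$\Pr(\mathrm{Loss}>\epsilon/2,\ \mathrm{Charge}\le\rho)\le e^{4s^2\rho-s\epsilon/2}=\delta^2.$$
Thus $\Pr(\mathrm{Loss}>\epsilon/2)\le2\delta^2$. The same argument applies with the inputs exchanged. ∎

*3) Cost Analysis:* The next lemma shows that a whole random-walk segment costs only a constant multiple of one level-0 measurement.

**Lemma 3.4.** Run $N\le T$ segments with common parameters. Suppose that either

(a) $B=1$ and the inputs are arbitrary; or

(b) all gaps $x_{j+1}-x_j$ are independent geometric variables with mean $1/p$, and $B\le4(pu)^2$ and $|\mu-1/p|\,B\le u/2$.

Then, with probability at least $1-\delta^3$, the total charge is at most $C_2k^2N/u^2+T^{-1/3}$.

*Proof.* In a given segment, call a level $1\le i<I$ *good* if all its checks are calm and
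$$|z_j-z_{j_0}|\le\Delta_i\quad\text{whenever }b_i\mid j_0\text{ and }j_0\le j<j_0+b_i. \tag{3}$$
Such a level has at most $16^i$ checks in the segment.

*Probability of a good level.* Condition (3) is trivial if $b_i=1$, which covers case (a). Otherwise we are in case (b), with $B>16^i$. The error in the slope contributes at most $\Delta_i/2$ to (3).

A gap multiplied by $p$ is subexponential with an absolute constant. By the maximal Bernstein inequality, the centered partial sums of $b_i$ gaps exceed $t/p$ in absolute value with probability at most $2\exp(-c\min\{t^2/b_i,t\})$. Take $t=p\Delta_i/2\ge2^{-i}\sqrt B/4$. Then $t^2/b_i\ge4^i/16$ and $t\ge2^i/4$. In both cases, therefore,
$$\Pr(\text{level }i\text{ is not good})\le6\cdot16^ie^{-c'2^i}. \tag{4}$$

*Charge of one segment.* Let $J$ be the least $i\in\{1,\dots,I-1\}$ such that levels $i,\dots,I-1$ are all good. Put $J=\infty$ if there is none. For $C_1$ large, with probability at least $1-\delta^4$, every segment has $J<\infty$ and every level-$I$ check is calm.

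On this event no level above $J$ fires. Indeed, after each level-$J$ check the error is at most $\tau_J+\Delta_J$. No lower level acts before the next multiple of $b_J$, and there it acts before level $J$ does. As long as no higher level has fired, (3) shows that each check at a level $i>J$ sees an error of at most
$$\tau_J+2\Delta_J\le\tau_i-\Delta_i.$$
That check is calm, so it does not fire. The charge of the segment is thus at most
$$\sum_{i=0}^J16^i\frac{k^2}{\sigma_i^2}\le2\cdot256^J\,\frac{k^2}{u^2}.$$

*Total charge.* The variables $256^J\mathbf 1[J<\infty]$ are independent across segments. Each is at most $(2C_1L)^8$, and by (4) each has mean $O(1)$. By the Chernoff bound, their sum is $O(N+L^9)$ except with probability $\delta^4$. Finally, the term $O(k^2L^9/u^2)$ is at most $T^{-1/3}$. ∎

### C. Batch Mechanism

*1) Perturbation Protocol:* The *batch rule* with parameters $(m,u)$ divides the copies of each value into consecutive batches of $m$. When a batch is completed at time $x$, it runs the tracker on $x$ with $B=1$ and obtains an estimate $\hat x$. The copies in the batch receive the *nominal due time*
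$$\min\{T,\lceil\hat x\rceil+6u\}. \tag{5}$$
Their actual due time is (5) clipped to $[x,x+12u]$. Batches that are never completed become due at $T$.

A copy held at time $t$ either arrived after $t-12u$ or belonged to an incomplete batch at time $t-12u$. The rule therefore holds at most
$$d(m-1)+12u \tag{6}$$
copies. The first term is read as zero if $m=1$.

The Batch mechanism applies this rule with
$$m=\max\{1,\lceil(\Gamma/d)^{2/3}\rceil\},\qquad u=C_3\Gamma/\sqrt m. \tag{7}$$

*2) Privacy and Cost Analysis:*

*Proof of Theorem 2.3(1) and the upper bound of Theorem 2.5.* There are at most $T/m$ segments. For $C_3$ large, Lemma 3.4(a) bounds the charge by
$$\frac{C_2\epsilon^2}{C_3^2L}+T^{-1/3}\le\frac\rho3,$$
except with probability $\delta^3$.

The trackers of different values are independent, so for the analysis we may run them in a fixed order. The nominal due times are a function of the transcript and the multiplicities. By (1) and Lemma 3.3, they are $(\epsilon/2,2\delta^2)$-indistinguishable on neighbors. By Lemma 3.2, clipping changes any of them with probability at most $\delta^3$. Since
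$$2\delta^2+(1+e)\delta^3\le\delta, \tag{8}$$
the mechanism is private. By (6), (7) and Lemma 3.1, its mean delay is $O(\Lambda)$.

The same proof applies with $m=1$ and $u=C_3\Gamma$, and gives delay $O(\Gamma)$. When $B=1$, the law of $\hat x-x$ does not depend on the input, so this version is value-oblivious. ∎

## IV. Forecast Mechanism

### A. Motivation

The Batch mechanism pays for every batch, even one whose arrival could have been predicted. In an i.i.d. series, the schedule $r_{a,j}$ is a random walk with drift $1/p_a$. A linear forecast stays within $u$ of it for about $(p_au)^2$ copies. Tracking value $a$ at scale $u_a$ should therefore incur a charge of about $k^2T/(p_au_a^4)$ and hold about $p_au_a$ copies.

Minimizing the number of held copies for a given total charge leads to $u_a\propto p_a^{-2/5}$. This is the origin of the exponent $3/5$.

### B. Perturbation Protocol

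Assume A$(d)$, which follows from A$(1/p_{\min})$. Put $m_0=\lceil T^{1/5}\rceil$ and $n_0=m_0^3$.

At time $n_0$, count each value among the first $n_0$ timestamps, and add Laplace noise of scale $4k/\epsilon$ to each count. Raise any result below one to one, and normalize to obtain a distribution $\hat p$. Put $\hat H=\sum_a\hat p_a^{3/5}$ and
$$u_a=\min\{C_4\Gamma^{1/2}\hat H^{1/4}\hat p_a^{-2/5},\ \Lambda\},\qquad \rho_a=\frac\rho3\cdot\frac{\hat p_a^{3/5}}{\hat H}.$$
Let $B_a$ be the largest power of two not exceeding $\max\{1,(\hat p_au_a)^2\}$. Note that $u_a\ge T^{1/4}$.

The copies of each value $a$ pass through three phases.

1. **Warm-up.** The first $n_0$ copies follow the batch rule with batch size $m_0$ and scale $u_0=C_3km_0\sqrt{dL}/\epsilon$.
2. **Tracking.** Later copies arrive after time $n_0$, when $\hat p$ is known. Their timestamps are fed to the tracker in consecutive segments, with parameters $(B_a,1/\hat p_a,u_a)$. Each copy receives its own due time by (5), clipped as before.
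3. **Fallback.** Before each check or level-0 measurement, test whether one further level-$I$ measurement would take the tracking charge of $a$ above $\rho_a$. If so, stop tracking $a$. The current copy and all later copies follow the batch rule with parameters (7).

### C. Privacy Analysis

**Theorem 4.1.** Under A$(d)$, the Forecast mechanism is lossless and private, and its mean delay is always $O(\Lambda)$.

*Proof.* Every due time is fixed online and lies between the arrival time and $T$, so the mechanism is lossless.

A $k$-reordering moves at most $k$ values out of the first $n_0$ timestamps and at most $k$ into them. The counts thus have $\ell_1$-sensitivity $2k$, and $\hat p$ is $(\epsilon/2,0)$-indistinguishable on neighbors.

Now fix $\hat p$. The tracking charge is at most $\sum_a\rho_a=\rho/3$. Warm-up has at most $dm_0^2$ segments and fallback has at most $T/m$. By Lemma 3.4(a), each of these two phases has charge at most $\rho/3$, except with probability $\delta^3$. The switch to fallback is determined by the transcript, so Lemma 3.3 applies. Composition, Lemma 3.2 and (8) prove privacy.

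By (6), warm-up holds at most $dm_0+12u_0\le T^{1/4}$ copies, and fallback holds $O(\Lambda)$. Every held tracked copy arrived within the last $12\lceil\Lambda\rceil$ timestamps. Lemma 3.1 gives the delay bound. ∎

### D. Cost Analysis

*Proof of Theorem 2.4(1).* It remains to bound the expected delay. Extend $S$ to an infinite i.i.d. sequence. By Hoeffding's inequality and the Laplace tail bound, with probability $1-O(1/T)$,
$$|\hat p_a-p_a|\le T^{-0.28}\quad\text{for all }a. \tag{9}$$
With probability $1-O(1/T)$, each value $a$ also has at most $2p_aT$ copies by time $T$.

Condition on the first $n_0$ values and the Laplace noise, and suppose that (9) holds. Then the cap $\Lambda$ is inactive, and $u_a$ is within a factor of two of
$$\bar u_a=C_4\Gamma^{1/2}H^{1/4}p_a^{-2/5}\le T^{0.26}.$$
It follows that
$$(p_au_a)^2/8\le B_a\le4(p_au_a)^2,\qquad |1/\hat p_a-1/p_a|\,B_a\le8T^{-0.28}u_a^2\le u_a/2.$$

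The gaps after copy number $n_0+1$ of $a$ are independent geometric variables, and they are independent of the conditioning. Apply Lemma 3.4(b) to the first $\lceil2p_aT/B_a\rceil$ segments, run without the stopping rule. Except with probability $\delta^3$, their charge is at most
$$O\!\left(\frac{k^2T}{p_au_a^4}\right)+2T^{-1/3}
=O\!\left(\frac{\epsilon^2}{C_4^4L}\cdot\frac{p_a^{3/5}}{H}\right)+2T^{-1/3}.$$
We have $\rho_a\ge T^{-0.1}$, so this is at most $\rho_a/2$ when $C_4$ is large. One level-$I$ measurement also costs less than $\rho_a/2$. Hence, with overall probability $1-O(1/T)$, no value enters fallback.

When (9) holds, the number of tracked copies held at time $t$ is at most
$$\#\{i\le t:\ t-i<24\bar u_{S_i}\}.$$
Without the conditioning, this is a sum of independent indicators with mean
$$O\Big(\sum_ap_a\bar u_a\Big)=O(\Gamma^{1/2}H^{5/4})=O(\sqrt{\Gamma d_p}).$$
By the Chernoff bound, it is $O(\sqrt{\Gamma d_p})$ for all $t$ with probability at least $1-1/T$. Warm-up adds at most $T^{1/4}\le\sqrt{\Gamma d_p}$ held copies.

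Lemma 3.1 now gives the desired delay outside an event of probability $O(1/T)$. On that event the delay is $O(\Lambda)=O(T)$, which contributes $O(1)$ to the expectation. ∎

## V. Lower Bounds

We hide a vector of random signs in small movements of the timestamps. An accurate release correlates with these signs, and privacy limits the correlation. Throughout this section, $\mathcal A$ is private.

### A. A Timing Watermark

Put $g=\lfloor L/(4\epsilon)\rfloor$ and $K=\lfloor gk/2\rfloor$. Then $kL/(20\epsilon)\le K\le kL/\epsilon$.

Panova [4] proved that a permutation moving each index by at most $K$ is a product of at most $2K-1$ permutations moving each index by at most one. Grouping these factors $k$ at a time expresses any $K$-reordering as a chain of at most $g$ neighbors. Since $g\delta^{3/4}\le T^{-1/2}$, group privacy gives
$$\Pr(\mathcal A(S)\in E)\le e^{L/4}\Pr(\mathcal A(S')\in E)+T^{-1/2} \tag{10}$$
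whenever $S'$ is a $K$-reordering of $S$.

Let $V$ be uniform on $[0,1]^N$, where $N\le T$. Let $\Omega$ be an independent random variable, and let $S(V,\Omega)$ be a series. Fix $\theta\in(0,1]^N$.

Call $v'$ *close* to $v$ if, for each $i$, either $v'_i=v_i$, or both lie in $[\frac14,\frac34]$ and differ by at most $\theta_i$. Call $(v,\omega)$ *stable* if $S(v',\omega)$ is a $K$-reordering of $S(v,\omega)$ for every $v'$ close to $v$. Finally, define
$$\varphi(v)=\operatorname{sign}(v-\tfrac12)\cdot\mathbf 1[\,|v-\tfrac12|<\tfrac14\,].$$

**Lemma 5.1.** Suppose that $(V,\Omega)$ is stable with probability at least $1-T^{-1/2}$. Let $Y\in\{-1,1\}^N$ be computed from $\mathcal A(S(V,\Omega))$, $\Omega$ and independent coins. Put $\gamma_i=\mathbb E[\varphi(V_i)Y_i]$. Then
$$\sum_i\theta_i^2\gamma_i\le3\sqrt L\,\|\theta\|_2.$$

*Proof.* Given $V$, draw independent signs $\xi_i$ with means $\theta_i\varphi(V_i)$. The vector $\xi$ is uniformly distributed.

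Put $\psi(v)=\max\{0,\frac14-|v-\frac12|\}$. Given $\xi$, the variables $V_i$ are independent, with densities $1+\theta_i\xi_i\varphi(v)$ and distribution functions $v-\theta_i\xi_i\psi(v)$. Hence
$$V_i^\circ=V_i-\theta_i\xi_i\psi(V_i)$$
defines a uniform vector that is independent of $\xi$. It is also close to $V$.

The score $Z=\sum_i\theta_i\xi_iY_i$ has mean $\sum_i\theta_i^2\gamma_i$. Let $Z^\circ$ be the score when $\mathcal A$ is run on $S(V^\circ,\Omega)$ instead. In that run the decoded vector is independent of $\xi$, so Hoeffding's inequality gives
$$\Pr(Z^\circ>2\sqrt L\|\theta\|_2)\le e^{-2L}.$$
Apply (10) conditionally on $(V,\xi,\Omega)$ and average. This yields
$$\Pr(Z>2\sqrt L\|\theta\|_2)\le e^{-7L/4}+2T^{-1/2}\le3T^{-1/2}.$$
Since $Z\le\sqrt T\|\theta\|_2$ always, $\mathbb EZ\le(2\sqrt L+3)\|\theta\|_2\le3\sqrt L\|\theta\|_2$. ∎

We build our series by sorting labeled points on the real line. Put $h=e^{-61}K/800$, so that
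$$Th^2\asymp L\Gamma^2. \tag{11}$$

**Lemma 5.2.** Consider random points in $[0,2T]$. Suppose that the count in each interval is Poisson, or a sum of independent indicators, with mean at most 100 times the interval's length. With probability at least $1-1/T$, any movement of each point by at most $h$ changes each rank by at most $K$.

*Proof.* A point can exchange order only with points that were within $2h$ of it. It suffices that every interval of length $4h$ contain at most $K$ points. Each such interval lies in one of $O(T)$ fixed intervals of length $8h$. Each of these contains more than $K$ points with probability at most $(800eh/K)^K=e^{-60K}\le T^{-3}$. ∎

### B. Worst-Case Series

*Proof of Theorem 2.3(2).* Put $\ell_*=c\Lambda$ for a small constant $c$. Let $d'$ be the largest even number not exceeding $\min\{d,\ell_*\}$. Put $m=\lfloor\ell_*/d'\rfloor$ and $\ell=md'$. Then $\ell_*/2\le\ell\le\ell_*$ and $h\le\ell\le T$.

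*The instance.* Form $\lfloor T/\ell\rfloor$ cells, numbered from zero. In cell $j$, give each of $d'$ values $a$ an independent uniform offset $U_a\in[0,1]$. Place $m$ copies of $a$ at the points
$$2\ell j+\ell(U_a+X/100),$$
with a fresh uniform $X\in[0,1]$ for each copy. Sort the points, and fill any remaining timestamps with a fixed value. Cell $j$ occupies the timestamps in $(j\ell,(j+1)\ell]$, and the cells cover at least $T/2$ timestamps.

Group the $d'$ values into pairs. For a pair $(a,a')$ in a cell, the difference $U_a-U_{a'}$ is, given the sum, uniform on some interval $[-w,w]$ with $w\le1$. Write the difference as $w(2V_i-1)$. Let $\Omega$ consist of all the sums and all the variables $X$. The number of coordinates is $N\ge Td'/(4\ell)$, and $N\le T$.

Changing each $V_i$ by at most $\theta_i=h/\ell$ moves each point by at most $h$. Given the offsets, the points are independent and have total density at most 100. Lemma 5.2 therefore gives the stability required by Lemma 5.1.

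*The decoder.* Among the output timestamps of a cell, choose a uniform copy of $a$ and a uniform copy of $a'$. Set $Y_i=1$ if the copy of $a$ is later. Set $Y_i=-1$ otherwise, including when a value is absent.

Suppose that $D\le\ell/250000$. Call an input copy *good* if it is aligned inside its own cell and displaced by at most $\ell/500$. Let $\beta$ be the expected fraction of copies in cells that are not good. Counting missing copies, displaced copies and copies near cell boundaries gives
$$\beta\le\frac2{100}+\frac{1000D}{\ell}+\frac2{500}\le0.028.$$

Suppose that in some cell the value $a$ has $\kappa$ good copies and $m'$ output copies. A uniform input copy and a uniform output copy can be coupled to be a good copy and its image, except with probability
$$1-\frac{\kappa}{\max\{m,m'\}}\le\frac{(m-\kappa)+(m'-\kappa)}m.$$
The cell has $\ell$ output timestamps. So the sum of $m'-\kappa$ over its values is at most the number of its input copies that are not good. We couple $a$ and $a'$ independently. Averaged over the pairs and cells, one of the two couplings fails with probability at most $4\beta$.

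If both couplings succeed, then $Y_i=\operatorname{sign}(V_i-\frac12)$ unless one of two events occurs.

- The offsets satisfy $|U_a-U_{a'}|\le1/100$. This has probability at most $0.02$.
- The two input copies are within $\ell/250$ timestamps of each other. The values are exchangeable, so this has the same probability as for a uniform ordered pair of copies with different values. There are at least $\ell^2/2$ such pairs, and at most $2\ell^2/250$ are this close. The probability is at most $0.016$.

The average error probability is thus at most $0.148$. Since $\mathbb E|\varphi(V_i)|=\frac12$, the average of the $\gamma_i$ is at least $\frac12-2(0.148)>0.2$. Lemma 5.1 gives $Nh^2/\ell^2\le225L$.

On the other hand, (11) and the definition of $\Lambda$ give
$$\frac{Nh^2}{\ell^2}=\Omega\!\left(\frac{L\Gamma^2\min\{d,\ell_*\}}{\ell_*^3}\right)=\Omega(L/c^2).$$
This is a contradiction for small $c$. Hence $D>\ell/250000=\Omega(\Lambda)$. ∎

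### C. Random Series

For an i.i.d. source we cannot choose the instance. We instead locate watermark coordinates inside the source itself.

**Lemma 5.3.** Assume A$(1/p_{\min})$ and $\max_ap_a\le\frac12$, and let $S$ be i.i.d. with distribution $p$. Let $\hat r_{a,j}$ be any estimates computed from $\mathcal A(S)$, and put
$$W_a=\mathbb E\sum_{j:\,r_{a,j}\le T}|\hat r_{a,j}-r_{a,j}|.$$
Choose integers $n_a\in[T^{0.1},T^{0.8}]$, and define
$$w_a=\frac{\sqrt{n_a}}{p_a},\qquad M_a=\frac1{p_aw_a^4},\qquad M=\sum_aM_a.$$
There are constants $C_5,c_5>0$ such that $\Gamma^2M\ge C_5$ implies
$$\sum_a\frac{M_a}M\cdot\frac{W_a}{p_aTw_a}\ge c_5.$$

*Proof.* *Step 1: coordinates.* Take independent Poisson processes on $(0,\infty)$ with rates $p_a$. The labels of their points, in order, are i.i.d. with distribution $p$. Let $S$ consist of the first $T$ labels. Then $r_{a,j}$ is the rank of the $j$-th point of process $a$.

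Fix $a$, and write $n=n_a$. Draw an independent uniform offset $o_a\in\{1,\dots,n\}$. Starting from point number $o_a$ of process $a$, form
$$N_a=\lfloor p_aT/(8n)\rfloor$$
consecutive cells of $2n$ gaps each.

In a cell, let $U$ be the fraction of its length taken by the first $n$ gaps. The gaps are independent exponential variables. So $U$ has the $\mathrm{Beta}(n,n)$ law, and it is independent of the cell's length and of the relative positions within each half. Let $V_i=F_n(U)$, where $F_n$ is the distribution function of this law.

Let $\Omega$ record the offsets, the cell endpoints, the relative positions and all points outside cells. Then $V$ is uniform and independent of $\Omega$, and together they determine $S$.

*Step 2: stability.* By standard Gamma and Poisson tail bounds and Lemma 5.2, the following hold together with probability at least $1-2/T$:

- every cell of every value $a$ has length at most $4n_a/p_a$;
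- all cells lie in $[0,T/2]$, and this interval contains fewer than $T$ points;
- the conclusion of Lemma 5.2 holds.

By Stirling's formula, the $\mathrm{Beta}(n,n)$ density is at least $\sqrt n/2$ between its quartiles when $n$ is large. Changing $V_i$ within $[\frac14,\frac34]$ by at most $\theta_i$ therefore changes $U$ by at most $2\theta_i/\sqrt n$. The points stay in their cell and move by at most $8\theta_iw_a$.

Take $\theta_i=h/(8w_a)\le1$ for the cells of $a$. Then $(V,\Omega)$ is stable on the event above. By (11),
$$\sum_{i\text{ a cell of }a}\theta_i^2\asymp L\Gamma^2M_a. \tag{12}$$

*Step 3: the ranks reveal $V_i$.* For a cell starting at point $j$, put
$$Z_i=2r_{a,j+n}-r_{a,j}-r_{a,j+2n}.$$
Each gap has a real length and a rank increment. After multiplication by $p_a$, these have variances $1$ and $1-p_a$, covariance $1-p_a$, and uniformly bounded third moments. The pairs for different gaps are independent.

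Let $X$ be the standardized difference between the real lengths of the two halves. By the central limit theorem, $X$ and the standardized $Z_i$ approach a standard normal pair with correlation $\sqrt{1-p_a}$, uniformly in $p_a\le\frac12$. Also $V_i-\Phi(X)\to0$ in probability, where $\Phi$ is the standard normal distribution function.

For the normal pair, the conditional mean of $\operatorname{sign}Z_i$ given $X$ is
$$2\Phi\big(X\sqrt{(1-p_a)/p_a}\big)-1.$$
This has the sign of $X$, and its absolute value is at least $|2\Phi(X)-1|$. The normal approximation to $\mathbb E[\varphi(V_i)\operatorname{sign}Z_i]$ is therefore at least $\int_{1/4}^{3/4}|2v-1|\,dv=\frac18$. Moreover, $Z_i$ has standard deviation at least $w_a$. Since $n\ge T^{0.1}$ is large,
$$\mathbb E[\varphi(V_i)\operatorname{sign}Z_i]\ge0.1,\qquad \Pr(|Z_i|\le w_a/100)\le0.009. \tag{13}$$

*Step 4: decoding.* Form $\hat Z_i$ from the estimates $\hat r$, and let $Y_i$ be its sign, with $Y_i=1$ if that sign is zero or undefined. The offset $o_a$ is independent of the series and the output. Each index is therefore a cell endpoint or midpoint with probability at most $1/n$. Such an index enters the variables $Z_i$ with total absolute coefficient at most two.

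Restricted to the event in Step 2, the expectation of $|\hat Z_i-Z_i|$, averaged over the cells of $a$, is thus at most
$$\frac{2W_a}{nN_a}\le\frac{32W_a}{p_aT}.$$
By (13) and Markov's inequality, $Y_i$ differs from $\operatorname{sign}Z_i$ with average probability at most $0.01+3200W_a/(p_aTw_a)$. Hence the average of $\gamma_i$ over the cells of $a$ is at least
$$0.08-\frac{6400\,W_a}{p_aTw_a}.$$

If $C_5$ is large, (12) gives $\|\theta\|_2\ge75\sqrt L$. Lemma 5.1 then bounds the average of the $\gamma_i$, weighted by $\theta_i^2$, by $0.04$. So the corresponding weighted average of $W_a/(p_aTw_a)$ is at least $0.04/6400$. By (12), the weights are within constant factors of $M_a/M$. ∎

*Proof of Theorem 2.4(2).* Let $D$ be the expected mean delay, and let $\hat r_{a,j}$ be the time of the $j$-th release of $a$. Losslessness gives $\hat r_{a,j}\ge r_{a,j}$, so $\sum_aW_a=TD$.

Take $n_a=\lceil c^2\Gamma H^{1/2}p_a^{6/5}\rceil$ for a small constant $c$. These integers lie in $[T^{0.1},T^{0.8}]$, and
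$$w_a\asymp c\,\Gamma^{1/2}H^{1/4}p_a^{-2/5},\qquad M_a\asymp\frac{p_a^{3/5}}{c^4\Gamma^2H}.$$
Thus $\Gamma^2M\asymp c^{-4}$, which exceeds $C_5$ when $c$ is small. For every $a$,
$$\frac{M_a}{Mp_aw_a}\asymp\frac1{c\,\Gamma^{1/2}H^{5/4}}.$$
Lemma 5.3 gives $D=\Omega(\Gamma^{1/2}H^{5/4})=\Omega(\sqrt{\Gamma d_p})$. ∎

*Proof of the lower bound of Theorem 2.5.* The expected mean delay $D$ of a value-oblivious mechanism is the same on all inputs. Run it on a uniformly random binary series. For this source A(1), with $C_0$ large, suffices for Lemma 5.3.

Delete the empty symbols from the output, and let $\hat r_{a,j}$ be the position of the $j$-th copy of $a$ in the resulting sequence. Let $X_t$ and $\hat X_t$ count the copies of $a$ among the first $t$ inputs and the first $t$ emitted values. Computing the area between these two staircases in two ways gives
$$\sum_j|\hat r_{a,j}-r_{a,j}|=\sum_{t\le T}|X_t-\hat X_t|.$$

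Let $q_t$ be the number of the first $t$ inputs that are not among the first $t$ emitted values. The position of input $i$ in the emitted sequence is at most $\pi(i)$, so $\sum_tq_t\le\sum_i(\pi(i)-i)$.

The map $\pi$ is independent of the values. Given $\pi$, the difference $X_t-\hat X_t$ therefore has mean zero and variance $q_t/2$. By Jensen's inequality, $W_a\le T\sqrt{D/2}$.

Take $n_a=\lceil c\Gamma\rceil$ for both values. Then $\Gamma^2M\asymp c^{-2}$, which exceeds $C_5$ when $c$ is small. Lemma 5.3 gives $\sqrt D=\Omega(\sqrt{c\Gamma})$, that is, $D=\Omega(\Gamma)$. ∎

## VI. Related Work

**Temporal Privacy.** TLDP and its costs are due to [1], and the switch mechanisms of [2] use its approximate version and the misalignment cost. Both papers consider one exchange. Definition 2.2 is in the spirit of metric differential privacy [5], with the largest displacement as the distance. Andersson et al. [6] study another relation that affects many timestamps, in which one insertion shifts all later records.

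**Continual Release.** The optimal error of event-level continual counting is polylogarithmic and has recently been determined [7], [8]. Under Definition 2.2 all arrival times can change together, which leads to polynomial bounds. Jain et al. [9] obtained a $T^{1/3}$ rate for other continual tasks, also by balancing batching against composition. Chan et al. [10] drive a buffer with private prefix sums. Prediction with occasional correction appears in adaptive private sampling [11] and in the mitigation of timing channels [12].

**Techniques.** Our checks are a form of the sparse vector technique [3]. Lemma 3.3 follows the principle of charging only for checks that fire, developed by Cohen and Lyu [13]. Steinke and Ullman [14] used private corrections to reduce the largest error among many queries. Ghazi, Kumar and Manurangsi [15] iterated such corrections, and Dagan and Kur [16] obtained optimal error with bounded noise. The case $B=1$ of our tracker is a version of these results. What we add is the use of a different time resolution at each level, which lets the tracker follow a random walk online without a logarithmic loss.

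Lemma 5.1 is a fingerprinting argument [17], with the dependence on $\delta$ obtained through group privacy as in [14]. Hiding signs in small timing changes is the idea behind network flow watermarking [18].

## VII. Conclusion

For long series, we have determined the order of the delay needed to hide all fine timing while releasing every value unchanged. Over a fixed domain it grows, apart from the dependence on $\ln(1/\delta)$, as $T^{1/2}$ if the mechanism ignores the values. It grows as $T^{1/3}$ on worst-case series if the mechanism reads them, and as $T^{1/4}$ on i.i.d. series with no probability above $1/2$.

Our mechanisms assume a known length, and we have neither optimized their constants nor evaluated them experimentally. Natural next steps are to treat unknown lengths and to determine the optimal delay for sources with long-range dependence.
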